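# A Short Proof of the Price War with Long Jumps in a Mobile Duopoly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Kim studied two mobile network operators (MNOs) that choose capacities and then compete in prices, with uniformly distributed user types and linear congestion. Their central result is that, for positive capacities and a small price step, there is no pure Nash equilibrium and alternating best responses make prices rise and fall periodically. We derive it from one observation: a best response is the price nearest to 1/2 outside an interval fixed by the rival. The same observation gives short proofs of their equilibrium prices under a limit on the number of price changes, and of their equilibrium capacities for a linear capacity cost with coefficient below 1/4. The regulated prices are always Pareto-optimal for the two MNOs among price pairs with the same cheaper MNO. Among all price pairs this can fail, and we determine exactly when.

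**Index Terms:** Network economics, duopoly, Edgeworth cycles, price regulation, Pareto-optimality.

## I. Introduction

### A. Operators, Users, and the Regulator

A subscriber wants a cheap and uncongested network. An MNO that cuts its price draws more subscribers, and the resulting congestion sends the most demanding ones to its rival. The rival must then choose between undercutting and serving those users at a high price. A regulator needs to know whether this process settles, and which rule would make it settle.

### B. Price Competition and Its Regulation

Yu and Kim [1] address these questions in three propositions. The first, which we regard as their main theorem, says that unregulated prices have no pure equilibrium and move in a cycle, the *price war with long jumps*. The second says that limiting the number of price changes produces a Pareto-optimal equilibrium. The third gives the capacities chosen under that limit. We treat all three and keep their numbering.

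### C. Related Work

The user model of [1] comes from Walrand [2], and the price war and its regulation were studied for fixed capacities in [3]. The order of play, capacities and then prices, follows Kreps and Scheinkman [4].

Cycles of undercutting and upward jumps go back to Edgeworth [5]; Maskin and Tirole [6] obtained them as equilibria of an alternating-move game. A first mover that prices just low enough not to be undercut is the "judo" strategy of Gelman and Salop [7]. Related leadership results are in [8] and [9]. These economic ideas underlie our arguments, but no result of these papers is assumed.

The closest proof, and the only one we know for all three propositions, is that of [1]. It optimizes separately below and above the rival's price, compares the optima on three price ranges, and distinguishes capacities below and above 1. It then excludes an equilibrium in four cases. Periodicity is described from a plot for equal capacities. The regulated game takes four strategy classes and three further comparisons of rational functions.

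### D. Contribution of This Paper

The model, the revenue formula and the equilibrium formulas are those of [1]. Our simplification is to compare distances from 1/2 instead of revenues.

- *Price dynamics.* One nearest-point lemma replaces the first three lemmas of [1]. Non-existence and eventual periodicity then take a few lines each, for arbitrary positive capacities and a small price step.
- *Regulation.* The threshold $k_i=2k_j$ between the two regulated outcomes comes from comparing $k_i+2$ with $2k_j+2$. We prove Pareto-optimality for a fixed ordering of the prices, which is the comparison made in the proof in [1]. Read without that restriction, Proposition 2 of [1] is false for one of the outcomes when $k_j<k_i\le 2k_j$. We prove it in all other cases.
- *Capacities.* We verify the two-stage equilibrium against every capacity deviation. This includes deviations that switch the price outcome, which are not examined in [1].

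Sections II and III set up the model and the revenue. Section IV treats prices, Section V treats capacities, and Section VI concludes.

## II. System Model

Two MNOs have capacities $k_1,k_2>0$ and distinct prices $p_1,p_2\in[0,1]$. There is a mass $M$ of users, whose types $\alpha$ are uniform on $[0,1]$. If MNO $i$ has $d_i$ subscribers, its quality of service is
$$q_i=1-\frac{d_i}{k_iM}.$$
A user joins the cheapest MNO with $p_i\le\alpha\le q_i$, if there is one. Write $j$ for the rival of $i$. Then MNO $i$ serves the types between $a_i$ and $q_i$, where $a_i=p_i$ if $p_i<p_j$, and $a_i=\max\{p_i,q_j\}$ if $p_i>p_j$.

Solving $d_i=M(q_i-a_i)$ gives
$$d_i=M\,s(k_i)(1-a_i),\qquad q_i=Q_i(a_i),$$
where
$$s(k)=\frac{k}{k+1},\qquad Q_i(p)=1-\frac{1-p}{k_i+1}.$$
The function $Q_i$ is strictly increasing, and
$$Q_i(t_i)=1-t_i\qquad\text{for}\qquad t_i=\frac1{k_i+2}<\frac12. \tag{1}$$

## III. The Operator's Optimization Problem

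In the Cournot stage the MNOs choose capacities simultaneously. Capacity $k$ costs $\gamma Mk$, with $\gamma>0$, and zero capacity earns zero. In the Bertrand stage the MNOs take turns setting prices.

The revenue of MNO $i$ is $Ms(k_i)u_i$, where $u_i=p_i(1-a_i)$. In the Bertrand stage it therefore maximizes $u_i$. Put
$$g(p)=p(1-p)=\tfrac14-\left(p-\tfrac12\right)^2,$$
and call the open interval $(p_j,Q_j(p_j))$ the *gap*. Then
$$u_i=\begin{cases} g(p_i) & \text{if } p_i \text{ is outside the gap},\\ p_i\,\bigl(1-Q_j(p_j)\bigr) & \text{if } p_i \text{ is in the gap}.\end{cases} \tag{2}$$
Across the gap, $u_i$ increases strictly toward $g(Q_j(p_j))$. Since $g$ decreases beyond $1/2$,
$$p_i>p_j\ \text{ and }\ Q_j(p_j)\ge\tfrac12\quad\Longrightarrow\quad u_i\le g(Q_j(p_j)), \tag{3}$$
with equality exactly at $p_i=Q_j(p_j)$.

We keep the conventions of [1]. To *undercut* is to post $p_j-\varepsilon$, where $\varepsilon>0$ is the price step. The undercutting MNO values this move at its limit $g(p_j)$, so the move is represented by the point $p_i=p_j$ in (2). An MNO that is indifferent between undercutting and a higher price takes the higher price. The step is assumed very small in [1]; we need only
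$$\varepsilon<t_n<\tfrac12-\varepsilon\qquad(n=1,2). \tag{4}$$
The regulated prices will not depend on $\varepsilon$, and, as in [1], the Cournot stage uses them for all capacities. Section IV-C shows that non-existence and cycling also hold when undercuts are valued exactly.

## IV. Bertrand Stage: Price Competition

### A. The Price War

**Lemma 1.** *The best response to $p_j$ is the point outside the gap that is nearest to $1/2$, where the point $p_j$ stands for an undercut. Explicitly,*
$$p_i^*=\begin{cases}\tfrac12 & \text{if } p_j>\tfrac12,\\ p_j-\varepsilon & \text{if } t_j<p_j\le\tfrac12,\\ \max\{\tfrac12,\,Q_j(p_j)\} & \text{if } p_j\le t_j\quad\text{(a long jump)}.\end{cases}$$

**Proof.** Every price in the gap earns less than the right end of the gap. Outside the gap the payoff is $g$, which falls with the distance from $1/2$. This proves the first statement.

If $p_j>1/2$ or $Q_j(p_j)<1/2$, the nearest point is $1/2$ itself. Otherwise it is an end of the gap. The midpoint of the gap increases strictly with $p_j$, and by (1) it equals $1/2$ at $p_j=t_j$. So the left end is chosen when $p_j>t_j$, and the right end when $p_j\le t_j$. ∎

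**Proposition 1.** *Let $k_1,k_2>0$ and let $\varepsilon$ satisfy (4). There is no pure Nash equilibrium. From every initial price, the sequence of alternating best responses is eventually periodic, and each MNO's price both rises and falls in every period.*

**Proof.** Suppose that $p_l<p_h$ are best responses to each other. Only a long jump lies above the price it answers, so $p_l\le t_l<\frac12-\varepsilon$ and $p_h\ge\frac12$. But the answer to a price $p_h\ge\frac12$ is $\frac12$ or $\frac12-\varepsilon$, a contradiction.

Undercutting cannot continue forever, because each undercut lowers the price by $\varepsilon$. Every other response either equals $1/2$, or exceeds $1/2$ and is answered by $1/2$. Hence $1/2$ is posted infinitely often, and so twice by the same MNO. The play between those two postings then repeats forever.

If one MNO's price were constant on this cycle, its rival's response would be constant too, and the pair would be an equilibrium. So both prices vary, and being periodic, both rise and fall. ∎

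By Lemma 1, the cycle consists of descents from $1/2$ in steps of $\varepsilon$, each ended by a long jump. This is the price war with long jumps.

### B. Regulation of the Number of Price Changes

Now allow only finitely many turns, with MNO $i$ moving second to last and MNO $j$ last. As in [1], payoffs are the revenues at the final prices, and MNO $i$ may choose any price at its last turn. The last two moves overwrite all earlier ones. Backward induction therefore reduces to the choice of one price by MNO $i$, which MNO $j$ answers according to Lemma 1.

Define
$$w(k)=g\!\left(\frac1{k+2}\right)=\frac{k+1}{(k+2)^2}.$$
It satisfies $w'(k)<0$ for $k>0$.

**Lemma 2.** *Under this regulation and (4), the equilibrium prices $(p_i,p_j)$ are*
$$A=\left(\frac1{k_i+2},\frac{k_i+1}{k_i+2}\right)\ \text{ if } k_i<2k_j,\qquad B=\left(\frac{2k_j+1}{2k_j+2},\frac12\right)\ \text{ if } k_i>2k_j,$$
*and either pair if $k_i=2k_j$. The payoffs $(u_i,u_j)$ are $(w(k_i),w(k_i))$ at $A$ and $(w(2k_j),\frac14)$ at $B$.*

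**Proof.** Let MNO $i$ post $p$, and put $r=Q_j(\frac12)=1-\frac1{2k_j+2}$.

If $p\le t_i$, MNO $j$ jumps, so $u_i=g(p)$. The best such price is $t_i$. It earns $w(k_i)$ and is answered by $1-t_i$, which gives $A$.

If $p>\frac12$, MNO $j$ posts $\frac12$. By (3), the best such price is $r$. It earns $g(r)=w(2k_j)$ and gives $B$.

Any other $p$ is undercut. By (1) and (4) we have $r>1-t_j>\frac12+\varepsilon$, so
$$u_i\le\frac{p(1-p+\varepsilon)}{k_j+1}\le\frac{\frac14+\frac\varepsilon2}{k_j+1}=\left(\tfrac12+\varepsilon\right)(1-r)<g(r).$$

Thus MNO $i$ chooses between $w(k_i)$ and $w(2k_j)$, and $w$ is strictly decreasing. The values of $u_j$ follow from (2). ∎

As in [1], Pareto-optimality refers to the revenues of the two MNOs at given capacities.

**Proposition 2.** *Under the regulation and (4), prices end at the equilibrium of Lemma 2. It is Pareto-optimal among price pairs with the same cheaper MNO. It is Pareto-optimal among all pairs of distinct prices, except precisely when it is $A$ and $k_j<k_i$.*

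**Proof.** At $B$, MNO $j$ has the largest possible payoff, $1/4$. In any pair that gives it this payoff, $p_j=1/2$ is its unique best response to $p_i$. MNO $i$ could have induced that pair in Lemma 2, so it earns no more there than at $B$.

For $A$, consider any pair $p_l<p_h$. We claim that
$$u_l\ge w(k_l)\ \text{ and }\ u_h\ge w(k_l)\quad\Longrightarrow\quad u_l=u_h=w(k_l). \tag{5}$$
Indeed, $g(p_l)\ge g(t_l)$ forces $p_l\ge t_l$, and hence $Q_l(p_l)\ge1-t_l>\frac12$. By (3), $u_h\le g(1-t_l)=w(k_l)$, with equality only if $p_l=t_l$. This proves (5).

Both payoffs at $A$ equal $w(k_i)$. If $k_l\ge k_i$, then $w(k_l)\le w(k_i)$, and (5) shows that the pair does not dominate $A$. This always covers $l=i$, and it covers $l=j$ when $k_j\ge k_i$. If instead $k_j<k_i$, the pair $(p_i,p_j)=(1-t_j,t_j)$ gives both MNOs $w(k_j)>w(k_i)$. ∎

For example, let $(k_i,k_j)=(3,2)$. The equilibrium $(\frac15,\frac45)$ gives $u_i=u_j=\frac4{25}$, whereas $(\frac34,\frac14)$ gives $u_i=u_j=\frac3{16}$. The exception therefore cannot be removed. It does not arise at the equilibrium capacities of Section V.

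### C. The Case of Exact Payoffs

This subsection is not used elsewhere. It applies Edgeworth's deviation argument [5] directly to (2), without valuing undercuts at their limit. Let $p_l<p_h$.

*Continuous prices.* If $p_l\ne\frac12$, MNO $l$ gains by a small move toward $\frac12$. If $p_l=\frac12$, then $u_h<\frac14$, and MNO $h$ gains by pricing just below $\frac12$. So there is no pure equilibrium.

*A price grid.* Let prices be multiples of $\varepsilon=1/(2N)$, where $N$ is a positive integer and $4\varepsilon<\min\{s(k_1),s(k_2)\}$. For $p_l\le\frac12$, the gap above $p_l$ has length $s(k_l)(1-p_l)>2\varepsilon$.

- If $p_l>\frac12$, MNO $l$ gains by moving to $\frac12$.
- If $p_l=\frac12$, (3) gives $u_h<g(\frac12-\varepsilon)$, so MNO $h$ gains by undercutting.
- If $p_l<\frac12$, MNO $l$ gains by one step up, unless $p_h=p_l+\varepsilon$. In that case MNO $h$ gains by one step up within the gap.

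Again there is no pure equilibrium. With a fixed tie-breaking rule, alternating best responses on a finite grid are eventually periodic. As in Proposition 1, neither price is constant on the cycle.

## V. Cournot Stage: Capacity Competition

### A. Equilibrium of the Regulated Duopoly

MNO $j$ still has the last price change. We divide all revenues and profits by $M$. By Lemma 2, the revenues of $(i,j)$ are
$$\bigl(s(k_i)w(k_i),\ s(k_j)w(k_i)\bigr)\ \text{ at } A,\qquad \bigl(s(k_i)w(2k_j),\ s(k_j)/4\bigr)\ \text{ at } B. \tag{6}$$

The feasibility function of [1], with real cube roots, is
$$F=F(\gamma)=\sqrt[3]{\frac2\gamma+\sqrt{\frac4{\gamma^2}+\frac1{27\gamma^3}}}+\sqrt[3]{\frac2\gamma-\sqrt{\frac4{\gamma^2}+\frac1{27\gamma^3}}}.$$
The two terms have product $-1/(3\gamma)$, and their cubes sum to $4/\gamma$. Cubing gives $\gamma F^3+F=4$. In particular, $F>2$ if and only if $\gamma<1/4$.

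**Proposition 3.** *If $F(\gamma)>2$, the regulated two-stage game has the equilibrium*
$$(k_i,k_j,p_i,p_j)=\left(F-2,\ \sqrt{\frac{F-1}{\gamma F^2}}-1,\ \frac1F,\ 1-\frac1F\right),$$
*whichever of $A$ and $B$ is played when $k_i=2k_j$. At these capacities, the prices are Pareto-optimal among all pairs of distinct prices.*

**Proof.** Call the two capacities $x$ and $y$. Put
$$\pi(z)=s(z)w(z)-\gamma z,\qquad m(z)=(sw)'(z)=\frac{2-z}{(z+2)^3}.$$
The cubic equation for $F$ and the definition of $y$ say that
$$m(x)=\gamma=s'(y)w(x).$$
Since $m$ decreases on $[0,2]$ and is negative afterwards, $x<2$ and $x$ maximizes $\pi$ on $[0,\infty)$. Since $x>0$ and $w'(x)<0$, we have $m(x)<s'(x)w(x)$. Hence $s'(y)<s'(x)$, that is, $y>x$. The prices are therefore $A=(1/F,1-1/F)$, and they are Pareto-optimal by Proposition 2.

Let MNO $i$ deviate to capacity $z$. For $z\le2y$ it earns $\pi(z)\le\pi(x)$. For $z\ge2y$ it earns $s(z)w(2y)-\gamma z$. This equals $\pi(2y)$ at $z=2y$ and then decreases, because $s'(z)w(2y)<s'(y)w(x)=\gamma$.

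Let MNO $j$ deviate to capacity $z$. If the outcome is $A$, it earns $s(z)w(x)-\gamma z$. This concave function peaks at $y$ and equals $\pi(x)$ at $x$. So no such deviation gains, and the equilibrium profit of MNO $j$ is at least $\pi(x)$. If the outcome is $B$, then $2z\le x$, so $m(2z)\ge\gamma$, and the profit is
$$\frac{s(z)}4-\gamma z=\pi(2z)-z\bigl[(z+1)\,m(2z)-\gamma\bigr]\le\pi(2z)\le\pi(x).$$
Neither MNO gains by deviating. ∎

### B. Scope of the Efficiency Claim

Pareto-optimality in Proposition 3 concerns prices at fixed capacities, the sense in which [1] argues it. It does not extend to joint changes of capacity and price.

To see this, put $t=1/F$ and leave MNO $j$'s choices unchanged. Give MNO $i$ a capacity $z$ near $x$ and the price $1-(z+1)t$. Its quality stays at $1-t$, so MNO $j$'s profit is unaffected. Its own profit is $zt\,(1-(z+1)t)-\gamma z$, whose derivative at $z=x$ is $-x^2t^3<0$. A slightly smaller capacity is thus a Pareto improvement for the MNOs.

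## VI. Conclusions

With uniform user types and linear congestion, a rival's price removes one interval from an MNO's useful prices and leaves a symmetric parabola on the rest. The price war of [1] follows by taking the remaining point nearest to the vertex. The same picture gives the regulated prices and the exact range in which they are Pareto-optimal, and it leads to a short verification of the capacity equilibrium. Non-uniform user types, which [1] studies by simulation, are not covered here.

## References

[1] S. M. Yu and S.-L. Kim, "Game-theoretic understanding of price dynamics in mobile communication services," arXiv:1304.3875, 2013.

[2] J. Walrand, "Economic models of communication networks," in *Performance Modeling and Engineering*, Springer, 2008.

[3] S. M. Yu and S.-L. Kim, "Price war in wireless access networks: A regulation for convergence," in *Proc. IEEE GLOBECOM*, 2011.

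[4] D. M. Kreps and J. A. Scheinkman, "Quantity precommitment and Bertrand competition yield Cournot outcomes," *Bell Journal of Economics*, vol. 14, 1983.

[5] F. Y. Edgeworth, "The pure theory of monopoly," in *Papers Relating to Political Economy*, vol. I, Macmillan, 1925.

[6] E. Maskin and J. Tirole, "A theory of dynamic oligopoly, II: Price competition, kinked demand curves, and Edgeworth cycles," *Econometrica*, vol. 56, 1988.

[7] J. R. Gelman and S. C. Salop, "Judo economics: Capacity limitation and coupon competition," *Bell Journal of Economics*, vol. 14, 1983.

[8] R. J. Deneckere and D. Kovenock, "Price leadership," *Review of Economic Studies*, vol. 59, 1992.

[9] E. L. Porteus, H. Shin, and T. I. Tunca, "Feasting on leftovers: Strategic use of shortages in price competition among differentiated products," *Manufacturing & Service Operations Management*, vol. 12, no. 1, pp. 140–161, 2010.
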